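# EXACT PENALIZATION BY A NONSMOOTH AUGMENTED LAGRANGIAN WITHOUT UNIQUENESS OF THE MULTIPLIER

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the Lagrangian of a $C^1$ constrained problem, augmented by $r$ times the constraint violation, near a local solution that has at least one Lagrange multiplier. Among multiplier estimates satisfying the sign and complementarity conditions, we determine all the estimates and coefficients $r$ that give local exactness for every $C^1$ cost having that local solution and the same derivative there. Bonnans proved that $r$ can be arbitrarily small when the multiplier is unique. We show that his conclusion holds at a given multiplier, for all these costs, if and only if the constraints tightened by complementarity satisfy a local error bound. Such multipliers form a face of the multiplier set. These results hold for convex cone constraints in Banach spaces, the space of variables having a smooth norm. For finitely many equalities and inequalities in $\mathbb R^n$ the criterion is an explicit inequality, and $r$ is bounded away from zero when the face is empty.

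**AMS Classifications:** 90C30, 90C31, 90C48, 49K40.

**Key Words:** Exact penalty, augmented Lagrangian, nonunique multipliers, error bound, sensitivity.

## 1.- Introduction

Let $X,Y$ be Banach spaces, $K\subset Y$ a closed convex cone, and $f:X\to\mathbb R$, $g:X\to Y$ mappings of class $C^1$. We deal with the problem

$$\min f(x)\ ;\ g(x)\in K, \tag{P}$$

whose feasible set is denoted by $F$. The norm of $X$ is supposed to be $C^1$ away from the origin, as in a Hilbert space. Let $K^\circ:=\{\mu\in Y^*;\ \langle\mu,z\rangle\le0\ \ \forall z\in K\}$, and let $d(z)$ be the distance from $z$ to $K$. We measure the violation of the constraint by any function $N$ such that $d\le N\le\kappa d$ for some constant $\kappa$.

The *standard case* is that of nonlinear programming. There $X=\mathbb R^n$, $Y=\mathbb R^p$ with an arbitrary norm, and $K$ is defined by $z_i=0$ for $i\in I$ and $z_j\le0$ for $j\in J$, where $(I,J)$ is a partition of $\{1,\dots,p\}$. In that case $N(z)=\|z^\sharp\|$, where $z^\sharp_i=z_i$ on $I$ and $z^\sharp_j=z_j^+$ on $J$.

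Fix a local solution $\bar x$ of (P), and put $c:=f'(\bar x)$, $G:=g'(\bar x)$. Call $\lambda\in Y^*$ *admissible* if $\lambda\in K^\circ$ and $\langle\lambda,g(\bar x)\rangle=0$. We assume that the set of Lagrange multipliers

$$\Lambda:=\{\mu\ \text{admissible}\ ;\ c+\mu G=0\}$$

is not empty. Our subject is the potential

$$\mathcal L_r(x,\lambda):=f(x)+\langle\lambda,g(x)\rangle+rN(g(x)). \tag{1.1}$$

In the standard case, Bonnans [6, Theorem 1] proved the following. If $\Lambda=\{\bar\lambda\}$, then (1.1) is an exact penalty function as soon as $r>\|\lambda-\bar\lambda\|_*$ and

$$0\le\lambda_j\le\bar\lambda_j\ \text{ for } j\in J,\qquad \lambda_j<\bar\lambda_j\ \text{ when } j\in J \text{ and }\bar\lambda_j>0. \tag{1.2}$$

Thus $r$ can be as small as desired, a property of interest against the Maratos effect [4].

Most of what is known for nonunique multipliers concerns $\lambda=0$. Any $r$ larger than the norm of one multiplier is suitable for convex problems (Bertsekas [2]), and also when that multiplier satisfies a second-order sufficient condition (Han and Mangasarian [15]; see also [5]). Under the Mangasarian-Fromovitz condition the classical bound is the largest norm of a multiplier; see the survey of Burke [8] and the estimates of Gauvin and Tolle [13]. An error bound for $F$ gives exactness for large $r$ (Clarke [9, Proposition 2.4.3]).

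For a single problem, exactness amounts to calmness of the value function [7], [10]. Likewise, the exact pairs $(\lambda,r)$ of the closely related sharp Lagrangian [20, Example 11.58] have been described through the value function by Dolgopolik [11] and by Peng, Kasimbeyli, Flores-Bazán and Yao [18]. These descriptions require knowledge of the optimal values of the perturbed problems.

The hypothesis of [6] involves only $g$ and $c$. In this paper we find the weakest hypothesis of that kind, for each admissible $\lambda$ and each $r$. As Gould and Tolle [14] did for the multiplier rule, we obtain a necessary and sufficient condition by letting the cost vary. We then identify the multipliers near which $r$ can be small. No uniqueness, constraint qualification or second-order condition is assumed. The necessity statements concern the whole class of costs with derivative $c$: a particular cost may do better, for instance because of its second derivatives.

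Section 2 contains the statements. In section 3 we build a restoration operator, which serves for the proofs in section 4. Section 5 gives examples, and section 6 a lower estimate for perturbed problems.

## 2.- Main Results

Let $B(\bar x,\alpha)$ denote the closed ball. As in [6], a function is an *exact penalty function* if, for $\alpha>0$ small, its minimizers over $B(\bar x,\alpha)$ are precisely the minimizers of the cost over $F\cap B(\bar x,\alpha)$.

A *comparable cost* is a $C^1$ function $\tilde f$ such that $\tilde f'(\bar x)=c$ and $\bar x$ is a local minimizer of $\tilde f$ over $F$. All comparable costs have the same multipliers. Examples are $f$ itself and the functions $-\langle\mu,g\rangle$ with $\mu\in\Lambda$. For $\lambda$ admissible and $r\ge0$ we write

$$\phi(x):=\langle\lambda,g(x)\rangle+rN(g(x)).$$

We say that the pair $(\lambda,r)$ is *universal* if $\tilde f+\phi$ is an exact penalty function for every comparable cost $\tilde f$. In particular (1.1) is then exact for (P).

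With an admissible $\lambda$ we associate a residual and a tightened feasible set:

$$\rho_\lambda(x):=d(g(x))+|\langle\lambda,g(x)\rangle|,\qquad F_\lambda:=\{x\ ;\ \rho_\lambda(x)=0\}.$$

In the standard case let $s(\lambda):=\{j\in J;\ \lambda_j>0\}$. Then $F_\lambda$ is obtained by turning the inequalities in $s(\lambda)$ into equalities, and up to positive constant factors

$$\rho_\lambda(x)\ \asymp\ \|g(x)^\sharp\|+\sum_{j\in s(\lambda)}|g_j(x)|. \tag{2.1}$$

(This follows from $|g_j|=2g_j^+-g_j$.) Finally we define the approximate multipliers

$$\Lambda(M,\varepsilon):=\{\mu\in K^\circ\ ;\ \|\mu\|_*\le M,\ \|c+\mu G\|\le\varepsilon\}.$$

**Theorem 1.** *Let $\lambda$ be admissible and $r\ge0$. The following are equivalent.*

(i) *The pair $(\lambda,r)$ is universal.*

(ii) *For every comparable cost $\tilde f$, the function $\tilde f+\phi$ has a local minimum at $\bar x$.*

(iii) *For every $M>0$ there is $\varepsilon>0$ such that $\langle\mu,g(x)\rangle\le\phi(x)$ for all $\mu\in\Lambda(M,\varepsilon)$ and $x\in B(\bar x,\varepsilon)$.*

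*In the standard case they are also equivalent to:*

(iv) *For every $\mu\in\Lambda$ there is $\delta>0$ such that, for $x$ near $\bar x$,*

$$(\mu-\lambda)^tg(x)\le r\|g(x)^\sharp\|-\delta\rho_\lambda(x). \tag{2.2}$$

Condition (iv) involves only the multipliers and the values of $g$. It is a quantitative relative of the pseudonormality of Bertsekas and Ozdaglar [3], which restricts the sign of $\mu^tg(x)$ for singular multipliers $\mu$. It yields the best coefficient.

**Corollary 2.1.** *In the standard case, let $(\lambda,r_1)$ be universal for some $r_1$, and set*

$$r^*(\lambda):=\sup_{\mu\in\Lambda}\ \limsup_{x\to\bar x,\ x\notin F}\ \frac{(\mu-\lambda)^tg(x)}{\|g(x)^\sharp\|}.$$

*Let $r\ge0$. If $r>r^*(\lambda)$, the pair $(\lambda,r)$ is universal. If $r<r^*(\lambda)$, exactness fails for one of the costs $-\mu^tg$, $\mu\in\Lambda$.*

We turn to small values of $r$. Given $\bar\lambda\in\Lambda$, consider the condition

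$$\lambda\in K^\circ\quad\text{and}\quad t\bar\lambda-\lambda\in K^\circ\ \text{ for some } t\in(0,1). \tag{2.3}$$

It implies that $\lambda$ is admissible, and it coincides with (1.2) in the standard case.

**Theorem 2.** *Let $\bar\lambda\in\Lambda$. The following are equivalent.*

(a) *Every pair $(\lambda,r)$ satisfying (2.3) and $r>\|\lambda-\bar\lambda\|_*$ is universal.*

(b) *There is a universal pair $(\lambda,r)$, with $r$ of any size, such that $\lambda-t\bar\lambda\in K^\circ$ for some $t>0$.*

(c) $\operatorname{dist}(x,F_{\bar\lambda})=O(\rho_{\bar\lambda}(x))$ *as $x\to\bar x$.*

*In the standard case they are also equivalent to each of the following:*

(d) *For all $\mu\in\Lambda$ and $\eta>0$, one has $(\mu-\bar\lambda)^tg(x)\le\eta\rho_{\bar\lambda}(x)$ for $x$ near $\bar x$.*

(e) *For every $\mu\in\Lambda$ there are pairs $(\lambda,r)$ arbitrarily close to $(\bar\lambda,0)$, with $\lambda$ admissible, such that $-\mu^tg+\phi$ has a local minimum at $\bar x$.*

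*In all cases, the set $\Lambda_0$ of multipliers satisfying (a) is a face of $\Lambda$, possibly empty.*

Statement (a) is the conclusion of [6]. In the standard case, the condition on $\lambda$ in (b) reads $s(\lambda)\supset s(\bar\lambda)$, and (e) shows that (c) is already forced by costs as smooth as $g$.

The last theorem describes the two extreme situations. In the standard case put

$$J^+:=\bigcup_{\mu\in\Lambda}s(\mu),\qquad E:=I\cup J^+,$$

and choose $E_0\subset E$ such that $\{\nabla g_i(\bar x)\}_{i\in E_0}$ is a basis of the span of $\{\nabla g_i(\bar x)\}_{i\in E}$.

**Theorem 3.** *Consider the standard case.*

(A) *There is $r_0>0$, depending only on $c$, $g(\bar x)$, $G$, $K$ and the norms, with the following property. If $\Lambda_0\neq\emptyset$, there are universal pairs with arbitrarily small $r$. If $\Lambda_0=\emptyset$, every universal pair has $r\ge r_0$.*

(B) *One has $\Lambda_0=\Lambda$ if and only if, for $x$ near $\bar x$,*

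$$g_{E_0}(x)=0\ \text{ and }\ g_{J\setminus J^+}(x)\le0\quad\Longrightarrow\quad g_E(x)=0. \tag{2.4}$$

*This holds when the multiplier is unique, and more generally when the family $\{\nabla g_i(x)\}_{i\in E}$ has constant rank near $\bar x$.*

Thus Theorems 2 and 3 contain the theorem of [6]. That constant rank of a suitable subfamily of gradients yields an error bound is an idea of Andreani, Haeser, Schuverdt and Silva [1].

## 3.- A Restoration Operator

The use of a restoration operator is taken from [6], where it comes from Robinson's stability theorem. That theorem is not available here. We obtain the operator from condition (iii) and Ekeland's principle, in the way Ioffe [16] obtains error bounds.

Recall that

$$d(z)=\max\{\langle\nu,z\rangle\ ;\ \nu\in K^\circ,\ \|\nu\|_*\le1\}. \tag{3.1}$$

Together with $|a|=2a^+-a$, this gives for every admissible $\lambda$

$$\langle\lambda,g(x)\rangle\le(1+2\|\lambda\|_*)\,d(g(x))-\rho_\lambda(x). \tag{3.2}$$

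Setting $b:=\|\lambda\|_*+r\kappa$, we also have

$$\phi(x)\le b\,d(g(x)),\qquad|\phi(x)|\le(1+r\kappa)\rho_\lambda(x). \tag{3.3}$$

From now on $\mu_0$ is a fixed element of $\Lambda$. We first show that the inequality in (iii) always holds with a margin.

**Lemma 3.1.** *Assume (iii). For every $M>0$ there are $\varepsilon,\delta>0$ such that*

$$\langle\mu,g(x)\rangle\le\phi(x)-\delta\rho_\lambda(x)\quad\text{for all }\mu\in\Lambda(M,\varepsilon),\ x\in B(\bar x,\varepsilon). \tag{3.4}$$

**Proof.** Let $A:=r\kappa+1+2\|\lambda\|_*$. By (3.2), $\phi-A\,d(g)\le-\rho_\lambda$. Let $2\varepsilon$ be the number given by (iii) for the bound $M':=\max(M,A)$. Choose $\theta\in(0,1)$ with $\theta(\|c\|+A\|G\|)\le\varepsilon$.

If $\mu\in\Lambda(M,\varepsilon)$, $\nu\in K^\circ$ and $\|\nu\|_*\le A$, then $(1-\theta)\mu+\theta\nu\in\Lambda(M',2\varepsilon)$. Apply (iii) and maximize over $\nu$ using (3.1). On $B(\bar x,\varepsilon)$ we get

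$$(1-\theta)\langle\mu,g\rangle\le\phi-\theta A\,d(g)\le(1-\theta)\phi-\theta\rho_\lambda .$$

This is (3.4) with $\delta=\theta/(1-\theta)$. ■

**Proposition 3.2.** *Assume (iii). There exist $\gamma>0$ and a mapping $\pi$, defined near $\bar x$ and with values in $F_\lambda$, such that $\pi(x)\to\bar x$ when $x\to\bar x$ and*

$$c(\pi(x)-x)+\gamma\|\pi(x)-x\|\le\phi(x). \tag{3.5}$$

**Proof.** a) Take $M>\max(b,\|\mu_0\|_*)$, and let $\varepsilon,\delta$ be given by Lemma 3.1. The set $C:=\Lambda(M,\varepsilon)$ is convex, weak* compact, and contains $\mu_0$. Define

$$\Psi(z):=\max_{\mu\in C}\langle\mu,z\rangle,\qquad P(y):=c(y-\bar x)+\Psi(g(y)).$$

The function $\Psi$ is convex and Lipschitz, and $P(\bar x)=0$. Choose $\alpha\in(0,\varepsilon]$ such that $M\|g'(y)-G\|\le\varepsilon/8$ on $B:=B(\bar x,\alpha)$. For $y\in B$ we have

$$\Psi(g(y))\le\phi(y)-\delta\rho_\lambda(y), \tag{3.6}$$

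$$P(y)\ge\langle\mu_0,\,g(y)-g(\bar x)-G(y-\bar x)\rangle\ge-\tfrac\varepsilon8\|y-\bar x\|. \tag{3.7}$$

b) Let $\gamma:=\varepsilon/4$ and $x\in B$. The function $P$ is continuous and bounded below on the complete space $B$. By Ekeland's principle [12], there is $y\in B$ such that

$$P(y)+\gamma\|y-x\|\le P(x),\qquad P(y)\le P(w)+\gamma\|w-y\|\quad\forall w\in B. \tag{3.8}$$

We set $\pi(x):=y$. From (3.7) and the first inequality in (3.8),

$$\|y-x\|\le\tfrac8\varepsilon P(x)+\|x-\bar x\|.$$

Hence $y\to\bar x$ when $x\to\bar x$, and $y$ is interior to $B$ for $x$ near $\bar x$.

c) For such $x$, the second inequality in (3.8) shows that the continuous convex function

$$h\mapsto ch+\Psi(g(y)+g'(y)h)+\gamma\|h\|$$

has nonnegative directional derivatives at $0$. By the sum and chain rules of convex analysis there is $\mu\in C$ with

$$\langle\mu,g(y)\rangle=\Psi(g(y)),\qquad\|c+\mu g'(y)\|\le\gamma .$$

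Then $\|c+\mu G\|\le3\varepsilon/8<\varepsilon$. So for any $\nu\in K^\circ$ with $\|\nu\|_*\le M$, the point $(1-\theta)\mu+\theta\nu$ lies in $C$ for small $\theta>0$. As $\mu$ maximizes $\langle\cdot,g(y)\rangle$ over $C$, it follows that $\langle\nu,g(y)\rangle\le\Psi(g(y))$. With (3.1), (3.6) and (3.3) we obtain

$$M\,d(g(y))\le\Psi(g(y))\le b\,d(g(y))-\delta\rho_\lambda(y).$$

Since $M>b$, this forces $\rho_\lambda(y)=0$ and $\Psi(g(y))=0$. The first inequality in (3.8) now reads $c(y-x)+\gamma\|y-x\|\le\Psi(g(x))$, and (3.5) follows from (3.6). ■

## 4.- Proof of the Main Results

We repeatedly use the following fact: if $\psi$ is $C^1$, then $\psi(y)-\psi(x)=\psi'(\bar x)(y-x)+o(\|y-x\|)$ when $x,y\to\bar x$.

**Proof of Theorem 1.** The implication (i) ⇒ (ii) is clear.

*(iii) ⇒ (i).* Let $\tilde f$ be comparable. For $x$ near $\bar x$ and $y=\pi(x)$, (3.5) gives

$$\tilde f(x)+\phi(x)\ge\tilde f(y)+\tfrac\gamma2\|y-x\|\ge\tilde f(\bar x)+\tfrac\gamma2\|y-x\| .$$

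So the minimum of $\tilde f+\phi$ over a small ball equals $\tilde f(\bar x)$. A minimizer $x$ satisfies $x=y\in F_\lambda$; it is therefore feasible, with $\phi(x)=0$ and $\tilde f(x)=\tilde f(\bar x)$. Conversely, let $x$ be a feasible point of the ball with $\tilde f(x)=\tilde f(\bar x)$. Then $\phi(x)\le0$, so $x$ is a minimizer.

*(ii) ⇒ (iii).* If (iii) fails, there are $M$, points $x_k\to\bar x$ and elements $\mu_k\in K^\circ$, $k\geq1$, such that

$$\|\mu_k\|_*\le M,\qquad\|c+\mu_kG\|\to0,\qquad\langle\mu_k,g(x_k)\rangle>\phi(x_k). \tag{4.1}$$

Since $\langle\mu_k,g(\bar x)\rangle\le0=\phi(\bar x)$, the numbers $t_k:=\|x_k-\bar x\|$ are positive. By (ii) applied to the cost $-\langle\mu_0,g\rangle$, we have $\langle\mu_0,g\rangle\le\phi$ near $\bar x$. Passing to a subsequence, we may assume that this holds at every $x_k$, that $g'$ is bounded on $B(\bar x,2t_1)$, and that $t_{k+1}<t_k/4$.

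Put $h_k:=\langle\mu_k-\mu_0,g\rangle$. Then $h_k'(x)=c+\mu_kG+(\mu_k-\mu_0)(g'(x)-G)$, so that

$$\eta_k:=\sup\{\|h_k'(x)\|\ ;\ x\in B(\bar x,2t_k)\}\to0 .$$

As $h_k(\bar x)\le0<h_k(x_k)$, the function $h_k$ vanishes somewhere on the segment $[\bar x,x_k]$. Hence $|h_k|\le3t_k\eta_k$ on $B(\bar x,2t_k)$.

Let $\chi:\mathbb R\to[0,1]$ be $C^1$, with support in $(1/2,2)$ and $\chi(1)=1$. The functions $\chi_k(x):=\chi(\|x-\bar x\|/t_k)$ are $C^1$ and have disjoint supports. Moreover

$$|\chi_kh_k(x)|\le6\eta_k\|x-\bar x\|,\qquad\|(\chi_kh_k)'(x)\|\le(1+3\sup|\chi'|)\,\eta_k .$$

Therefore $h:=\sum_{k\ge1}\chi_kh_k$ is $C^1$, with $h(\bar x)=0$ and $h'(\bar x)=0$. Define $\tilde f:=-\langle\mu_0,g\rangle-h$, so that $\tilde f(\bar x)=0$ and $\tilde f'(\bar x)=c$.

At each point, $\tilde f(x)=-\langle\mu(x),g(x)\rangle$, where $\mu(x)$ is a convex combination of $\mu_0$ and one of the $\mu_k$. Thus $\tilde f\ge0$ on $F$, and $\tilde f$ is comparable. But $\mu(x_k)=\mu_k$, so $\tilde f(x_k)+\phi(x_k)<0$ by (4.1). This contradicts (ii).

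*(iii) ⇔ (iv), in the standard case.* Lemma 3.1 shows that (iii) implies (iv). Assume (iv), and suppose that sequences as in (4.1) exist. We may assume $\mu_k\to\mu\in K^\circ$. Then $c+\mu G=0$. Since $\phi(x_k)\to0$, we also have $\mu^tg(\bar x)\ge0$. So $\mu\in\Lambda$.

Let $\theta_k$ be the largest of $0$ and the numbers $1-\mu_{k,j}/\mu_j$, $j\in s(\mu)$. Then $\theta_k\to0$, and $\nu_k:=\mu_k-(1-\theta_k)\mu$ belongs to $K^\circ$ and tends to $0$. By (4.1), (2.2) and (3.1), for large $k$,

$$\phi(x_k)<(1-\theta_k)\big(\phi(x_k)-\delta\rho_\lambda(x_k)\big)+\|\nu_k\|_*\,\rho_\lambda(x_k).$$

With (3.3) this gives

$$(1-\theta_k)\,\delta\,\rho_\lambda(x_k)<\big(\theta_k(1+r\kappa)+\|\nu_k\|_*\big)\rho_\lambda(x_k),$$

which is impossible for large $k$. ■

**Remark 4.1.** When a pair is not universal, failure is typical in the sense of Baire. Let $U$ be a small open ball around $\bar x$. Let $\mathcal F$ consist of the $C^1$ functions $\tilde f$ on $U$ with bounded derivative, $\tilde f(\bar x)=0$, $\tilde f'(\bar x)=c$, and $\tilde f\ge0$ on $F\cap U$. This set is complete for the uniform norm of the derivative.

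Take a comparable cost $\hat f$ violating (ii), with $\hat f(\bar x)=0$. Take a $C^1$ function $\zeta$ with values in $[0,1]$, equal to $1$ near $0$ and to $0$ on $[1,\infty)$. For $\tilde f\in\mathcal F$ and small $\sigma>0$, the function $\tilde f+\zeta(\|x-\bar x\|/\sigma)(\hat f-\tilde f)$ lies in $\mathcal F$ and equals $\hat f$ near $\bar x$. It tends to $\tilde f$ as $\sigma\to0$. So the closed sets $\{\tilde f\in\mathcal F;\ \tilde f+\phi\ge0\text{ on }U\cap B(\bar x,1/m)\}$ are nowhere dense, and the costs for which the pair is exact form a meager subset of $\mathcal F$.

**Proof of Corollary 2.1.** If $r<r^*(\lambda)$, then for some $\mu\in\Lambda$ the function $-\mu^tg+\phi$ takes negative values arbitrarily close to $\bar x$, where it vanishes.

If $r\ge r_1$, condition (iv) passes from $r_1$ to $r$. Now let $r^*(\lambda)<r'<r<r_1$ and $\mu\in\Lambda$. Near $\bar x$ we have $(\mu-\lambda)^tg\le r'\|g^\sharp\|$. This holds at infeasible points by the definition of $r^*(\lambda)$, and at feasible points by (2.2) for $r_1$. A convex combination of this inequality with (2.2) for $r_1$ gives (2.2) for $r$. ■

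**Proof of Theorem 2.** We start with an inequality. Let $\lambda$ satisfy (2.3), let $r>\|\lambda-\bar\lambda\|_*$, and let $0<\theta\le1-t$. Then $(1-\theta)\bar\lambda-\lambda\in K^\circ$. By (3.1), and by (3.2) applied to $\bar\lambda$,

$$\begin{aligned}\langle\bar\lambda-\lambda,g\rangle&\le(\|\bar\lambda-\lambda\|_*+\theta\|\bar\lambda\|_*)\,d(g)+\theta\langle\bar\lambda,g\rangle\\&\le\big(\|\bar\lambda-\lambda\|_*+\theta(1+3\|\bar\lambda\|_*)\big)\,d(g)-\theta\rho_{\bar\lambda}.\end{aligned}$$

Hence, for $\theta>0$ small enough,

$$\langle\bar\lambda,g(x)\rangle\le\phi(x)-\theta\rho_{\bar\lambda}(x)\quad\text{for all }x. \tag{4.2}$$

*(c) ⇒ (a).* We apply the penalization argument of [9] to the Lagrangian. Let $\tilde f$ be comparable and $L:=\tilde f+\langle\bar\lambda,g\rangle$, so that $L'(\bar x)=0$. For $x$ near $\bar x$, choose $y\in F_{\bar\lambda}$ with $\|y-x\|=O(\rho_{\bar\lambda}(x))$. Then $L(y)=\tilde f(y)\ge\tilde f(\bar x)$, and so $L(x)\ge\tilde f(\bar x)-o(\rho_{\bar\lambda}(x))$. By (4.2), $\tilde f+\phi\ge\tilde f(\bar x)$ near $\bar x$. Theorem 1 gives (a).

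*(a) ⇒ (b).* Take $\lambda=\bar\lambda/2$ and $r$ large.

*(b) ⇒ (c).* If $y\in F_\lambda$, then $0=\langle\lambda,g(y)\rangle\le t\langle\bar\lambda,g(y)\rangle\le0$. Thus $F_\lambda\subset F_{\bar\lambda}$. By Theorem 1, Proposition 3.2 applies. For $y=\pi(x)$ we have $\langle\bar\lambda,g(y)\rangle=0$, whence

$$c(y-x)=-\langle\bar\lambda,G(y-x)\rangle=\langle\bar\lambda,g(x)\rangle+o(\|y-x\|).$$

By (3.5) and (3.3), for $x$ near $\bar x$,

$$\tfrac\gamma2\|y-x\|\le\phi(x)-\langle\bar\lambda,g(x)\rangle\le(b+1)\rho_{\bar\lambda}(x).$$

Consider now the standard case.

*(a) ⇒ (e).* Take $\lambda=t\bar\lambda$ and $r=(1-t)(\|\bar\lambda\|_*+1)$, with $t\uparrow1$.

*(e) ⇒ (d).* For the pairs given by (e), we have near $\bar x$

$$(\mu-\bar\lambda)^tg\le(\lambda-\bar\lambda)^tg+r\|g^\sharp\| .$$

For $j\in J\setminus s(\bar\lambda)$ we have $\lambda_j-\bar\lambda_j\ge0$. By (2.1), the right hand side is therefore at most $C_1(\|\lambda-\bar\lambda\|_*+r)\rho_{\bar\lambda}$, with $C_1$ independent of the pair. This proves (d).

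*(d) ⇒ (a).* Adding (4.2) and (d) with $\eta=\theta/2$, we get $\mu^tg\le\phi-\frac\theta2\rho_{\bar\lambda}$ near $\bar x$. Since $s(\lambda)\subset s(\bar\lambda)$, (2.1) gives $\rho_\lambda=O(\rho_{\bar\lambda})$. So condition (iv) holds.

It remains to prove, in the general case, that $\Lambda_0$ is a face. Let $\bar\lambda=\tau\lambda^1+(1-\tau)\lambda^2$, with $\lambda^1,\lambda^2\in\Lambda$ and $0<\tau<1$.

If $\lambda^1,\lambda^2\in\Lambda_0$, the pairs $(\lambda^i/2,r)$ are universal for large $r$. Property (ii) is preserved by convex combinations of pairs. So $(\bar\lambda/2,r)$ is universal, and $\bar\lambda$ satisfies (b).

Conversely, if $\bar\lambda\in\Lambda_0$, then $(\bar\lambda/2,r)$ is universal for large $r$, and $\bar\lambda/2-(\tau/2)\lambda^1\in K^\circ$. So $\lambda^1$ satisfies (b), and likewise $\lambda^2$. ■

**Proof of Theorem 3.** Let $J(\bar x)$ be the set of active inequality constraints.

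(A) The first assertion follows from Theorem 2. For $S\subset J(\bar x)$, the cone

$$Q_S:=\{-\mu G\ ;\ \mu\in K^\circ,\ s(\mu)\subset S\}$$

is finitely generated, hence closed. Let $\beta>0$ be the smallest of the nonzero numbers $\operatorname{dist}(c,Q_S)$, or $\beta:=1$ if they all vanish. Put $r_0:=\beta/(1+\kappa\|G\|)$.

Let $(\lambda,r)$ be universal with $r<r_0$. Since $N(g(x))\le\kappa\|g(x)-g(\bar x)\|$, local minimality of (1.1) at $\bar x$ gives

$$\|c+\lambda G\|\le r\kappa\|G\|<\beta .$$

Hence $c\in Q_{s(\lambda)}$, which means that some $\bar\lambda\in\Lambda$ has $s(\bar\lambda)\subset s(\lambda)$. This multiplier satisfies (b), so $\Lambda_0\ne\emptyset$.

(B) By averaging, choose $\bar\lambda\in\Lambda$ with $s(\bar\lambda)=J^+$. If $\bar\lambda\in\Lambda_0$, the universal pair $(\bar\lambda/2,r)$, $r$ large, shows that every multiplier satisfies (b). So $\Lambda_0=\Lambda$ if and only if (c) holds for $\bar\lambda$. We have

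$$F_{\bar\lambda}=\{g_E=0,\ g_{J\setminus J^+}\le0\}\ \subset\ \hat F:=\{g_{E_0}=0,\ g_{J\setminus J^+}\le0\},$$

and (2.4) says that these two sets coincide near $\bar x$.

The system defining $\hat F$ satisfies the Mangasarian-Fromovitz condition at $\bar x$. Indeed, let $\xi G=0$, where $\xi$ is supported in $E_0\cup(J(\bar x)\setminus J^+)$ and is nonnegative on $J(\bar x)\setminus J^+$. Then $\bar\lambda+\tau\xi\in\Lambda$ for small $\tau>0$. So $\xi$ vanishes on $J(\bar x)\setminus J^+$ by the definition of $J^+$, and then on $E_0$ by linear independence.

Robinson's theorem [19] states that, under this condition, the distance to the solution set is locally bounded by a multiple of the residual. Thus $\operatorname{dist}(x,\hat F)=O(\rho_{\bar\lambda}(x))$, and (2.4) implies (c).

Conversely, assume (c), and let $x\in\hat F$ be near $\bar x$. There is $y\in F_{\bar\lambda}$ with $\|y-x\|=O(\|g_E(x)\|)$. Since $g_{E_0}$ vanishes at $x$ and at $y$, we have $g_{E_0}'(\bar x)(x-y)=o(\|x-y\|)$. By the choice of $E_0$, the same is true of $g_E'(\bar x)(x-y)$. Therefore $g_E(x)=g_E(x)-g_E(y)=o(\|x-y\|)$. This forces $x=y$, which proves (2.4).

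Finally, suppose that $\{\nabla g_i(x)\}_{i\in E}$ has constant rank. Near $\bar x$, the set $\{g_{E_0}=0\}$ is a connected $C^1$ manifold along which each $g_i$, $i\in E$, has zero derivative. So (2.4) holds. If the multiplier is unique, the gradients indexed by $E$ are independent at $\bar x$, since a linear relation $\xi$ among them would give the multipliers $\bar\lambda+\tau\xi$ for small $\tau$. Their rank is then constant near $\bar x$. ■

## 5.- Examples

In all the examples $\bar x=0$. The first three are in the standard case, with inequality constraints only.

**Example 1 (a proper face).** Let $f(x)=x_3$ and

$$g(x)=(-x_3,\ -x_3+x_2-x_1^2,\ -x_3-x_2-x_1^2).$$

Then $\Lambda=\{(1-2\tau,\tau,\tau);\ 0\le\tau\le1/2\}$. The solution is not isolated, the rank of the gradients is not constant, and no constraint is redundant.

For $\tau=0$ we have $F_{\bar\lambda}=\{x_3=0,\ |x_2|\le x_1^2\}$. The distance to this set is at most $2|g_1|+g_2^++g_3^+$, so (c) holds. For $\tau>0$ we have $F_{\bar\lambda}=\{0\}$ and $\rho_{\bar\lambda}(x_1,0,0)=2\tau x_1^2$, so (c) fails. Hence $\Lambda_0=\{(1,0,0)\}$.

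**Example 2 (no error bound for $F$).** Let $f(x)=x_2$ and $g(x)=(-x_2,\ x_1^2x_2^2)$. Then $\Lambda=\{1\}\times\mathbb R_+$ is unbounded. At $(\sigma,\sigma)$, $\sigma>0$, the distance to $F$ is $\sigma$, while the violation is of order $\sigma^4$. Nevertheless (2.4) holds with $E_0=\{1\}$. The conclusion of [6] is therefore valid at every multiplier and for every comparable cost.

**Example 3 (the Mangasarian-Fromovitz condition is not enough).** Let $f(x)=x_2$ and $g(x)=(-x_2,\ -x_2+x_1^3)$, with the Euclidean norm. Then $\Lambda$ is the segment joining $(1,0)$ and $(0,1)$, and $g$ is a homeomorphism of $\mathbb R^2$.

Writing (2.2) for $\mu=(1,0)$ at $g(x)=(0,-\sigma)$ gives $\lambda_2=0$, and symmetrically $\lambda_1=0$. Then (iv) holds if and only if $r>1$. So the universal pairs are exactly the $(0,r)$ with $r>1$, and $\Lambda_0=\emptyset$. The particular comparable cost $x_2+x_1^2$ does better: it allows $\lambda=0$ and any $r>1/\sqrt2$, by [15].

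**Example 4 (uniqueness is not enough for a curved cone).** Let $X=Y=\mathbb R^3$, $g(x)=x$, $K=\{z;\ z_3\ge(z_1^2+z_2^2)^{1/2}\}$ and $f(x)=x_3-x_1$. The only multiplier is $\bar\lambda=(1,0,-1)$, and $F_{\bar\lambda}=\mathbb R_+(1,0,1)$. At $x=\sigma(\cos\omega,\sin\omega,1)$, with $\omega$ small, the distance to $F_{\bar\lambda}$ is of order $\sigma|\omega|$, whereas $\rho_{\bar\lambda}(x)=\sigma(1-\cos\omega)$. Thus $\Lambda_0=\emptyset$.

## 6.- Relation with Perturbation Theory

For $u\in Y$, define the local value function

$$v_\alpha(u):=\inf\{f(x)\ ;\ g(x)-u\in K,\ x\in B(\bar x,\alpha)\}.$$

The next statement is the familiar link between exactness and calmness [7], [6, section 5], written for the potential (1.1).

**Proposition 6.1.** *Assume that $N(z+k)\le N(z)$ for all $z\in Y$ and $k\in K$, as is the case for $N=d$. Let $\lambda$ be admissible and $r\ge0$. Then $\bar x$ minimizes $\mathcal L_r(\cdot,\lambda)$ over $B(\bar x,\alpha)$ if and only if*

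$$v_\alpha(u)\ge f(\bar x)-\langle\lambda,u\rangle-rN(u)\quad\text{for all }u\in Y. \tag{6.1}$$

**Proof.** If $g(x)-u\in K$, then $\phi(x)\le\langle\lambda,u\rangle+rN(u)$, with equality for $u=g(x)$. So the infimum of $v_\alpha(u)+\langle\lambda,u\rangle+rN(u)$ over $u$ equals the infimum of $f+\phi$ over $B(\bar x,\alpha)$. ■

For such $N$, Theorem 1 therefore lists all the estimates (6.1) that are valid, for small $\alpha$, for every comparable cost. Theorem 2 has the following consequence.

**Corollary 6.2.** *If $\bar\lambda\in\Lambda_0$, then for every $\eta>0$ there is $\alpha>0$ such that*

$$v_\alpha(u)\ge f(\bar x)-\langle\bar\lambda,u\rangle-\eta\|u\|\quad\text{for all }u\in Y.$$

**Proof.** By (c), the set $\Lambda_0$ does not depend on $N$, so we may take $N=d$. Apply (6.1) with $\lambda=t\bar\lambda$ and $r=(1-t)(\|\bar\lambda\|_*+1)$, where $t\in(0,1)$ satisfies $(1-t)(2\|\bar\lambda\|_*+1)\le\eta$. ■

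The lower estimate of Gauvin and Tolle [13] involves the least favorable multiplier. Here any element of $\Lambda_0$ may be used, as happens for every multiplier under the constant rank hypothesis of Janin [17].
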